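\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}

\title{Two Blocks of Fixed Width Make Axial Attention\\ Universal for Neural PDE Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

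\begin{document}
\maketitle

\begin{abstract}
Axial attention makes transformer operators affordable by letting a mesh node attend only to its own row and column. For the Charted Axial Transformer Operator (CATO), Cheng, Wang, Sch\"onlieb and Aviles-Rivero proved that one block approximates operators that are close to a sum of low-rank row and column terms. Their width and head count grow with the rank, and their bound degrades with the error of the learned chart. We remove these restrictions on fine meshes. Two blocks with 16 channels, one row head and one column head approximate any sum of continuous row, column and global kernel operators, of any rank, and of a nonlinear function of global moments. The approximation is uniform on the whole input ball and holds for every learned chart. On an $n\times n$ mesh the error is $n^{-1/2}$, up to logarithms, for Lipschitz kernels and for elliptic solution operators with arbitrary rough coefficients. The second block is necessary. We determine the best one-block error for every linear operator within a factor of four; for elliptic problems it is asymptotically at least a quarter of the error of the zero predictor. In dimension $d$, networks with $d$ blocks, one head and 8 channels approximate every completely continuous operator on an $L^2$ ball as the mesh is refined, while $d-1$ blocks of any width approximate only the constant ones.
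\end{abstract}

\section{Introduction}

Solution operators of partial differential equations (PDEs) are usually nonlocal. In an elliptic problem, a source placed anywhere changes the solution everywhere. A neural operator \cite{kovachki} must therefore move information between all pairs of mesh nodes, and full attention does so at a cost quadratic in the number of nodes. Axial attention \cite{ho} lowers this cost by working along mesh lines only.

Cheng et al.\ \cite{cato} combine axial attention with a learned coordinate chart in their architecture CATO. Their main theorem \cite[Theorem~3.4]{cato} treats targets made of $R_\xi$ rank-one row terms, $R_\eta$ rank-one column terms, a pointwise term and a remainder of relative size $\varepsilon_{\rm rk}$. For any $\varepsilon_{\rm nn}>0$, one block with $R_\xi$ row heads and $R_\eta$ column heads attains the error
\begin{equation}\label{eq:old}
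\varepsilon_{\rm rk}M+C_{\rm chart}M\delta+\varepsilon_{\rm nn}
\end{equation}
on the ball of radius $M$, where $\delta$ is the error of the chart. The construction reserves $3(R_\xi+R_\eta)+3$ channels. Every interaction between nodes that share neither a row nor a column is charged to $\varepsilon_{\rm rk}$, and so is every nonlinearity. For the Poisson equation on a fine mesh, this is almost the whole operator.

\emph{Our starting point is that the mesh can supply the capacity that is usually sought in the width.} In the construction of \cite{cato}, all nodes of a row compute the same averages. We give each node its own randomly chosen task: it collects one partial sum in the first block and passes it to part of a mesh line in the second. Together the nodes form a spectral sparsifier of the target, so one choice of tasks works for all inputs, including those concentrated on a few mesh lines. We prove the following.

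\begin{itemize}
\item \textbf{Two blocks of fixed width suffice.} With 16 channels and two heads, CATO approximates a class of nonlinear, nonlocal operators that contains the class of \cite{cato} for all ranks, on all sufficiently fine meshes and with no chart error (Theorem~\ref{thm:main}).
\item \textbf{One block is characterized.} Its best error for a matrix $G$ lies between $M\|G^\circ\|/4$ and $M\|G^\circ\|$, where $G^\circ$ is the off-axis part of $G$. The bound \eqref{eq:old} holds on every mesh with one head and without the chart term (Theorem~\ref{thm:one}).
\item \textbf{The depth threshold equals the dimension.} On $[0,1]^d$, $d$ blocks of width 8 are universal, and fewer blocks fail at every width (Theorem~\ref{thm:depth}).
\item \textbf{Elliptic problems come with a rate.} Coercivity alone gives a two-block error of order $n^{-1/2}\log^2n$ (Theorem~\ref{thm:elliptic}).
\end{itemize}

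\section{Related Work}

\paragraph{Universality of Neural Operators.}
Lanthaler, Li and Stuart \cite{ano} showed that one global average between pointwise networks is universal on compact sets of inputs. Calvello et al.\ \cite{calvello} deduced universality for transformer operators. Wen and Mishra \cite{wen} did so for Transolver, and also noted that purely pointwise networks have an error floor at every width. These constructions store each global feature in its own channel, so the width grows with the accuracy. For axial integral layers, \cite[Theorem~S6]{decoupled} represents translation-structured linear operators with $d$ layers and as many heads as the separation rank.

\paragraph{Approximation by Transformers.}
Transformers of fixed width are universal when the depth may grow, with full attention \cite{yun}, with sparse attention \cite{yunsparse}, and on measures \cite{furuya}. One full attention layer suffices if the error is averaged over inputs \cite{kajitsuka}. De Feo \cite{defeo} obtains uniform approximation at a fixed sequence length, either with growing depth or with a width and head count that grow with the length. That two row--column passes connect all pairs of nodes is well known \cite{ho,ccnet}, and underlies Monarch matrices \cite{monarch}. Connectivity does not say how many channels those passes need.

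\paragraph{Comparison with Existing Results.}
To our knowledge, no earlier universality theorem for axial attention keeps depth, width and head count fixed together. Our error is uniform over a noncompact ball, and our depth is the least possible. Several ingredients are borrowed. Sparsifying a matrix by random sampling is due to Achlioptas and McSherry \cite{am}, and we analyze it with the matrix Bernstein inequality \cite{tropp}. Exphormer \cite{exphormer} builds an expander into the attention pattern; here the pattern is prescribed, and the sparse graph must be produced by two-dimensional queries and keys. Packing rounded values into one number appears in \cite{yun}, and staggering the rounding thresholds goes back to Kolmogorov \cite{kolmogorov}. We also use multilevel expansions of operators \cite{bcr} and decoupling by random subsets \cite{bt}.

\section{Methodology}

\paragraph{Problem statement.}
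The mesh has nodes $z=(i,j)\in[H]\times[W]$ at distinct positions $\mathbf x_z\in\R^2$. A \emph{line} is a row or a column, and $\row(z)$, $\col(z)$ are the lines through $z$. Put
\[
N=HW,\qquad n=\min(H,W),\qquad \tau=\frac{\log(2N)}{n}.
\]
Fields carry the discrete $L^2$ norm $\|f\|=N^{-1/2}\|f\|_2$, and $B_M=\{f:\|f\|\le M\}$ with $M>0$. Since \eqref{eq:old} holds for all $M$ and $\varepsilon_{\rm nn}$, it reads the same in this normalization. For matrices, $\|\cdot\|$ is the spectral norm. We want to approximate an operator $\cG:B_M\to\R^{H\times W}$ uniformly on $B_M$.

\subsection{The Core CATO Block}

We use the model analyzed in \cite{cato}, which has no normalization, dropout or convolution branch. The lift is $h_z=\Phi_{\rm pre}(\mathbf x_z,f_z)\in\R^C$, and $C$ is called the \emph{width}. A block performs
\[
\widetilde h=h+\mathrm{Attn}_{\rm row}(h;\widehat\xi)+\mathrm{Attn}_{\rm col}(h;\widehat\eta),
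\qquad h^{\rm new}_z=\widetilde h_z+\mathrm{MLP}(\widetilde h_z),
\]
and an affine readout after the last block gives $\cN_\Theta f$. The attention terms are multi-head softmax attention within rows and within columns. They share the query, key and value matrices and have separate output matrices. Queries and keys are rotated in pairs of coordinates by angles proportional to the learned chart $\widehat\zeta_z=(\widehat\xi_z,\widehat\eta_z)$. A \emph{row head} is a head read only by the row output matrix, and a \emph{column head} is defined likewise. The lift and the MLPs have one hidden layer and a continuous nonpolynomial activation. As in \cite{cato}, the size of this hidden layer is unrestricted.

The chart $\widehat\zeta$ is fixed arbitrarily throughout. For $L=1,2$ we write
\[
\mathsf e_L(\cG)=\inf_\Theta\ \sup_{f\in B_M}\|\cN_\Theta f-\cG f\|.
\]
For $\mathsf e_1$ the infimum is over one-block networks of \emph{all} widths and head counts. For $\mathsf e_2$ it is over two-block networks of \emph{width $16$ with one row head and one column head}.

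\subsection{Relay Schemes}

Our constructions pass through a simple communication model.

\begin{definition}[Relay scheme]\label{def:relay}
Fix a linear order on each line. Give every node $z$ a source set $J_z$ and a target set $I_z$, each a possibly empty interval of one of the two lines through $z$. Give it also continuous maps $\phi_z:\R\to\R^2$ and $\psi_z:\R\times\R^2\to\R$. The associated \emph{relay scheme} is
\[
(\cS f)_x=\psi_x\Big(f_x,\ \sum_{z:\,x\in I_z}\phi_z\Big(\sum_{y\in J_z}f_y\Big)\Big).
\]
\end{definition}

Linear choices of $\phi_z$ and $\psi_x$ give any diagonal matrix plus $\sum_zc_z\one_{I_z}\one_{J_z}^\top$. Each node thus contributes one matrix of rank at most one.

\subsection{Theoretical underpinning}

Let $K=[-1,1]^2$. A \emph{chart} is any family of points $\zeta_z\in K$. It need not be injective, regular or related to $\widehat\zeta$.

\begin{definition}[Charted nonlocal operator]\label{def:class}
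Let $\mathcal D=(\ell,k_1,k_2,k_3,b,F)$ consist of continuous functions $\ell:K\to\R$, $k_s:K^2\to\R$, $b:K\to\R^R$ and $F:K\times\R^R\to\R$, for some $R$. Set
\begin{align*}
(\cK_\zeta f)_x&=\ell(\zeta_x)f_x+\frac1W\sum_{y\in\row(x)}k_1(\zeta_x,\zeta_y)f_y
+\frac1H\sum_{y\in\col(x)}k_2(\zeta_x,\zeta_y)f_y+\frac1N\sum_yk_3(\zeta_x,\zeta_y)f_y,\\
(\cF_\zeta f)_x&=F\Big(\zeta_x,\frac1N\sum_yb(\zeta_y)f_y\Big).
\end{align*}
An operator $\cG$ is \emph{$(\mathcal D,\varepsilon_{\rm res})$-charted} if, for some chart $\zeta$, we have $\|\cG f-\cK_\zeta f-\cF_\zeta f\|\le\varepsilon_{\rm res}M$ on $B_M$.
\end{definition}

The \emph{charted axial low-rank} operators of \cite[Definition~3.1]{cato} satisfy this definition with $\varepsilon_{\rm res}=\varepsilon_{\rm rk}$ and
\begin{equation}\label{eq:lowrank}
k_1(\zeta,\zeta')=\sum_{r=1}^{R_\xi}a_r(\zeta)b_r(\zeta'),\qquad
k_2(\zeta,\zeta')=\sum_{s=1}^{R_\eta}c_s(\zeta)d_s(\zeta'),\qquad k_3=0,\qquad F=0.
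\end{equation}

\begin{lemma}[Neural realization of relay schemes]\label{lem:relay}
Every relay scheme $\cS$ satisfies $\mathsf e_2(\cS)=0$.
\end{lemma}

It remains to find good schemes. Partition $K$ into $4^r$ dyadic squares at each level $r\ge0$, assigning boundaries so that the partitions are nested. The \emph{chart order} sorts a line lexicographically by the dyadic addresses of the points $\zeta_z$, with ties broken arbitrarily. In this order, the nodes of a line that are mapped into a given dyadic square form an interval. The next two lemmas use the chart order. An \emph{idle} node has empty source and target sets.

\begin{lemma}[One task per node suffices]\label{lem:linear}
Suppose that $\tau\le1$ and that $k_1,k_2,k_3$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in the maximum norm. For every chart $\zeta$ there is a random linear relay scheme $\cS$, in which the nodes are independently idle with probability $1/4$, such that
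\[
\E\|\cS-\cK_\zeta\|\le35\,\Lambda\sqrt\tau\,\log_2(2/\tau).
\]
\end{lemma}

The ranks of the kernels do not enter. The nonlinear term needs a further idea, because each node must learn all $R$ moments through a fixed number of channels. We round partial sums and pack them into one number. Continuous rounding must fail on some inputs, but we arrange that on every input it fails for only a small fraction of the nodes.

\begin{lemma}[One channel carries all moments]\label{lem:nonlinear}
For all $b,F,M$ and $\varepsilon>0$ there is $n_0$ with the following property. For $n_0\le H\le W$ and every chart $\zeta$, there is a random relay scheme $\cS$ with scalar messages, in which the nodes are independently idle with probability $3/4$, such that
\[
\E\sup_{f\in B_M}\|\cS f-\cF_\zeta f\|\le4\varepsilon.
\]
\end{lemma}

The two schemes can run on complementary sets of nodes, which gives our main result.

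\begin{theorem}[Approximation by two-block CATO of fixed width]\label{thm:main}
Let the learned chart $\widehat\zeta$ be arbitrary.
\begin{enumerate}
\item[(a)] For all $\mathcal D$, $M$ and $\varepsilon>0$ there is $\tau_0=\tau_0(\mathcal D,M,\varepsilon)>0$ such that, on every mesh with $\tau\le\tau_0$, every $(\mathcal D,\varepsilon_{\rm res})$-charted operator satisfies
\[
\mathsf e_2(\cG)\le\varepsilon_{\rm res}M+\varepsilon.
\]
\item[(b)] If $F=0$ and the kernels are as in Lemma~\ref{lem:linear}, then on every mesh with $\tau\le1$ every such operator satisfies
\[
\mathsf e_2(\cG)\le\big(\varepsilon_{\rm res}+35\,\Lambda\sqrt\tau\,\log_2(2/\tau)\big)M.
\]
\end{enumerate}
\end{theorem}

On a square mesh the second term in (b) is of order $n^{-1/2}\log^{3/2}n$. We next describe what one block can do. For an $N\times N$ matrix $G$, let $G^\circ$ be obtained by setting $G_{xy}$ to zero whenever $x$ and $y$ lie on a common line.

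\begin{theorem}[The error of one-block CATO]\label{thm:one}
The following hold on every mesh and for every $\widehat\zeta$.
\begin{enumerate}
\item[(a)] A charted axial low-rank operator is approximated within $\varepsilon_{\rm rk}M+\varepsilon_{\rm nn}$, for any $\varepsilon_{\rm nn}>0$, by one block with a single head and any even width $C\ge R_\xi+R_\eta+2$.
\item[(b)] Every matrix $G$ satisfies $\frac14M\|G^\circ\|\le\mathsf e_1(G)\le M\|G^\circ\|$. No constant larger than $\frac14$ is valid on all meshes.
\end{enumerate}
\end{theorem}

The chart term of \eqref{eq:old} disappears because the lift sees the position $\mathbf x_z$ and can compensate for any chart. This does not exclude that a good chart makes the MLPs smaller or training easier. All proofs are in Appendix~\ref{app:proofs}.

\section{Results for PDE Operators}

\paragraph{Universality and the depth threshold.}
Let $d\ge2$. On the mesh $[n]^d$, a core block adds $d$ attention terms, one per axis, each with its own output matrix. Identify fields with functions that are constant on the cells of the uniform partition of $[0,1]^d$, and let $P_n$ take cell averages. Let $\mathbb B_M$ be the closed ball of radius $M$ in $L^2=L^2([0,1]^d)$. An operator $\cG:\mathbb B_M\to L^2$ is \emph{completely continuous} if it maps weakly convergent sequences to norm convergent ones, with the corresponding limits. For a network $\cN_n$ on $[n]^d$ put
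\[
\err(\cN_n)=\sup_{f\in\mathbb B_M}\|\cN_n(P_nf)-\cG f\|_{L^2}.
\]

\begin{theorem}[Exactly $d$ blocks are needed]\label{thm:depth}
Let $\cG:\mathbb B_M\to L^2$ be completely continuous.
\begin{enumerate}
\item[(a)] There are networks $\cN_n$ with $d$ blocks, one head and width $8$ such that $\err(\cN_n)\to0$.
\item[(b)] Let $\cN_n$ have fewer than $d$ blocks, with arbitrary widths and head counts. If $\cG$ is not constant, then $\liminf_n\err(\cN_n)>0$. If $\cG$ is linear, then $\liminf_n\err(\cN_n)\ge2^{-d}M\|\cG\|$.
\end{enumerate}
\end{theorem}

Source-to-solution maps of coercive linear and of strongly monotone Dirichlet problems are completely continuous, since they are continuous on $H^{-1}$ and $L^2$ embeds compactly in $H^{-1}$. Part (a) also covers the usual setting of a continuous operator on a norm-compact set $\mathcal A\subset\mathbb B_M$, such as the Darcy map on a compact family of uniformly elliptic coefficients. Indeed, the weak topology of $\mathbb B_M$ is metrizable and agrees with the norm topology on $\mathcal A$, so Dugundji's theorem \cite{dugundji} gives a completely continuous extension.

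\paragraph{Scaling with resolution.}
Green's functions are singular, and for rough coefficients they need not be Lipschitz even away from the diagonal. The rate of Theorem~\ref{thm:main}(b) nevertheless persists. On the $n\times n$ mesh, let $\cE(u)$ be the sum of $(u_x-u_y)^2$ over all mesh edges $\{x,y\}$, and put $\|u\|_V^2=\|u\|_2^2+n^2\cE(u)$.

\begin{theorem}[Elliptic solution operators]\label{thm:elliptic}
Let $H=W=n\ge3$ and $\gamma>0$. Let $A$ be any matrix with $u^\top Au\ge\gamma\|u\|_V^2$ for all $u$. Then, with an absolute constant $c$,
\[
\mathsf e_2(A^{-1})\le\frac{cM\log^2n}{\gamma\sqrt n},
\qquad
\mathsf e_1(A^{-1})\ge\frac M4\Big(\|A^{-1}\|-\frac6{\gamma n}\Big).
\]
\end{theorem}

The five-point scheme for $-\nabla\cdot(a\nabla u)=f$ with zero boundary values and $a\ge a_0>0$ satisfies the hypothesis with $\gamma$ proportional to $a_0$. No smoothness or upper bound on $a$ is required. For the Laplacian, $\|A^{-1}\|\to1/(2\pi^2)$. Its solution operator therefore has $\varepsilon_{\rm rk}\ge1/(8\pi^2)-o(1)$ in \eqref{eq:old}, whatever the ranks and the chart.

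\paragraph{Analysis of the exponent.}
For a matrix $T$ and indices $p,j$, the \emph{slice} $T^{pj}=(T_{(i,j),(p,t)})_{i,t}$ describes how row $p$ influences column $j$. Suppose that a linear network carries all off-axis interactions first along a row and then along a column. They then pass through the node $(p,j)$, so each slice has rank at most the number of channels plus two. Our linear schemes have slices of rank at most three. For such matrices the exponent $1/2$ in Theorem~\ref{thm:main}(b) is optimal.

\begin{proposition}\label{prop:slice}
For each $r\ge1$ there is a smooth kernel $k_3$ with the following property. Let $H=W=n>r$, $\zeta_{ij}=(i-\frac12,j-\frac12)/n$ and $\ell=k_1=k_2=0$. If all slices of $T$ have rank less than $r$, then $\|T-\cK_\zeta\|\ge(rn)^{-1/2}$.
\end{proposition}

\section{Conclusion}

On fine meshes, the universality of axial attention is decided by its depth. With one block per spatial dimension, a few channels suffice, and no assumption on rank, separability or the chart is needed. With fewer blocks, no width suffices for any nonconstant completely continuous operator.

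\paragraph{Limitations.}
Like the theorem of \cite{cato}, ours are existence results for the core model. The weights depend on the mesh, and we bound neither their size nor the hidden layers of the MLPs. Our fixed-width bounds vanish only as the mesh is refined. The nonlinear construction packs many digits into one number and is not meant for low-precision arithmetic. We have not shown that the exponent $1/2$ is optimal among all two-block networks.

\begin{thebibliography}{99}\small
\bibitem{am} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.
\bibitem{bcr} G. Beylkin, R. Coifman and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 44:141--183, 1991.
\bibitem{bt} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224, 1987.
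\bibitem{calvello} E. Calvello, N. B. Kovachki, M. E. Levine and A. M. Stuart. Continuum attention for neural operators. arXiv:2406.06486, 2024.
\bibitem{cato} C.-W. Cheng, S. Wang, C.-B. Sch\"onlieb and A. I. Aviles-Rivero. CATO: Charted attention for neural PDE operators. arXiv:2605.09016, 2026.
\bibitem{monarch} T. Dao et al. Monarch: Expressive structured matrices for efficient and accurate training. \emph{ICML}, 2022.
\bibitem{defeo} F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
\bibitem{dugundji} J. Dugundji. An extension of Tietze's theorem. \emph{Pacific J. Math.}, 1:353--367, 1951.
\bibitem{furuya} T. Furuya, M. V. de Hoop and G. Peyr\'e. Transformers are universal in-context learners. \emph{ICLR}, 2025.
\bibitem{ho} J. Ho, N. Kalchbrenner, D. Weissenborn and T. Salimans. Axial attention in multidimensional transformers. arXiv:1912.12180, 2019.
\bibitem{ccnet} Z. Huang et al. CCNet: Criss-cross attention for semantic segmentation. \emph{ICCV}, 2019.
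\bibitem{kajitsuka} T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? \emph{ICLR}, 2024.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.
\bibitem{kovachki} N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{ano} S. Lanthaler, Z. Li and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
\bibitem{decoupled} Learning PDE evolution laws from few trajectories with a decoupled neural operator. arXiv:2612.06754, 2026.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
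\bibitem{exphormer} H. Shirzad et al. Exphormer: Sparse transformers for graphs. \emph{ICML}, 2023.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{wen} S. Wen and S. Mishra. Does Transolver really need a Transformer? arXiv:2609.32525, 2026.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.
\bibitem{yunsparse} C. Yun et al. $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$N,\ n,\ \tau$&$HW$, $\min(H,W)$ and $\log(2N)/n$\\
$x,\ y,\ z$&Nodes, usually an output, an input and a relay\\
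$\zeta,\ \widehat\zeta$&Chart of the target and chart of the network\\
$\mathsf e_1,\ \mathsf e_2$&Best error of one block (any width) and two blocks (width 16)\\
$J_z,\ I_z$&Source and target set of the node $z$\\
$\one_S,\ \Pi_S$&Indicator vector of $S$ and coordinate projection onto $S$\\
$G^\circ$&Entries of $G$ between nodes on no common line\\
$\cE,\ \|\cdot\|_V$&Discrete Dirichlet energy and energy norm\\
$\preceq$&Order of positive semidefinite matrices\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Theoretical Results}\label{app:proofs}

We use two published results. First, networks with one hidden layer and a continuous nonpolynomial activation approximate every continuous map uniformly on compact sets \cite[Theorem~3.1]{pinkus}. Second, let $X_z$ be independent random $N\times N$ matrices with $\|X_z\|\le B$, and let both $\sum_z\E X_zX_z^\top$ and $\sum_z\E X_z^\top X_z$ have norm at most $v$. The matrix Bernstein inequality \cite[Theorem~6.1.1]{tropp}, applied to $X_z-\E X_z$, gives
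\begin{equation}\label{eq:bernstein}
\E\Big\|\sum_z(X_z-\E X_z)\Big\|\le\sqrt{2v\log(2N)}+\tfrac23B\log(2N).
\end{equation}

\subsection{Neural realization of relay schemes}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Steps 1 and 2 hold in any dimension and will be reused.

\emph{Step 1: pointwise maps may depend on the node.}
Number the nodes $1,\dots,N$, and reserve one channel for this label; attention never writes to it. Call a network \emph{ideal} if its lift and its pointwise updates act on the other channels by arbitrary continuous maps, chosen separately at each node.

Such a family of lifts is the restriction of one continuous function of $(\mathbf x,f)$, obtained with disjoint bump functions at the points $\mathbf x_z$. Such a family of updates is the restriction of one continuous map $\Psi:\R^C\to\R^C$, obtained with bump functions in the label. On $B_M$, all states of the ideal network range over compact sets. Approximate the lift, and each map $\Psi-\Id$ on a compact neighborhood of these states, by networks with one hidden layer. Attention is continuous, so induction over the layers shows that the outputs converge uniformly on $B_M$. Every ideal network is therefore a uniform limit of core networks with the same depth, width and heads.

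\emph{Step 2: a head can sum over intervals.}
Identify an ordered line with $1,2,\dots$, and write the empty interval as $[1,0]$. For $\lambda>0$ put
\[
\alpha(t)=(e^{\lambda t},e^{-\lambda t}),\qquad
\alpha^*([u,v])=-\big(e^{-\lambda(v+1/2)},e^{\lambda(u-1/2)}\big).
\]
As $\lambda\to\infty$,
\[
\alpha(t)\cdot\alpha^*([u,v])=-e^{\lambda(t-v-1/2)}-e^{\lambda(u-1/2-t)}
\longrightarrow\begin{cases}0,&t\in[u,v],\\-\infty,&t\notin[u,v].\end{cases}
\]
Use only the first rotary pair of a head for queries and keys. Its rotation at a node is a fixed invertible $2\times2$ matrix, which an ideal network can undo in advance. With four channels we can thus prescribe the rotated query and key at every node, whatever $\widehat\zeta$ is.

To \emph{gather}, give $z$ the query $\alpha^*(J_z)$ and $y$ the key $\alpha(y)$. The weights at $z$ tend to the uniform distribution on $J_z$. To \emph{scatter}, give $x$ the query $\alpha(x)$ and $z$ the key $\alpha^*(I_z)$. The weights at $x$ tend to the uniform distribution on the nodes $z$ of the line with $x\in I_z$. In both cases the next pointwise map multiplies the head output by the size of the selected set. This yields the sum of the values over that set, up to an error that tends to zero uniformly on bounded values. If the set is empty, the factor is zero and the weights are irrelevant.

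\emph{Step 3: the channels.}
Use one channel for the label, one for $f_z$, eight for the queries and keys of the two heads, two for the values, and two for the output of each head. This makes $16$. The output channels are set to zero before each attention layer. A node whose set lies in its row presents the empty interval to the column head, and conversely.

In the first block the value at $y$ is $(f_y,0)$ and both heads gather. Adding their results gives $\sum_{y\in J_z}f_y$. The pointwise map applies $\phi_z$, writes the result to the value channels, and installs the queries and keys for scattering. In the second block both heads scatter. The pointwise map adds their results, applies $\psi_x$, and writes to the channel selected by the readout. As $\lambda\to\infty$ these ideal networks converge to $\cS$ uniformly on $B_M$, by uniform continuity of $\phi_z$ and $\psi_x$ on bounded sets. Step 1 completes the proof.
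\end{proof}

\subsection{Sampling the kernels}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The term $\ell(\zeta_x)f_x$ is supplied by $\psi_x$, so assume $\ell=0$. Put
\[
q=\lceil\tfrac12\log_2(1/\tau)\rceil,\qquad\theta=4(q+1).
\]
Let $k_s^{(r)}$ be $k_s$ with both arguments moved to the centers of their dyadic squares of level $r$. Set $\kappa_{s,0}=k_s^{(0)}$ and $\kappa_{s,r}=k_s^{(r)}-k_s^{(r-1)}$. Then
\[
|\kappa_{s,r}|\le\Lambda2^{-r},\qquad|k_s-k_s^{(q)}|\le\Lambda2^{-q}\le\Lambda\sqrt\tau.
\]
Each of the three kernel terms of $\cK_\zeta$ has norm at most the supremum of the modulus of its kernel. The operator $\cK^{(q)}$ with kernels $k_s^{(q)}$ therefore satisfies $\|\cK_\zeta-\cK^{(q)}\|\le3\Lambda\sqrt\tau$.

Each node $z$ independently draws a uniform type $s\in\{1,2,3,4\}$. Type 4 is idle, with $X_z=0$. Otherwise the node draws a uniform level $r\in\{0,\dots,q\}$ and uses the lines
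\[
(S,S')=(\row(z),\row(z)),\quad(\col(z),\col(z)),\quad(\col(z),\row(z))
\qquad\text{for }s=1,2,3.
\]
The squares of level $r$ split $S$ into $m_S\le4^r$ nonempty intervals. Draw one of them, $I$, with probability $\pi_I=\frac12(|I|/|S|+1/m_S)$. Then
\begin{equation}\label{eq:pi}
\pi_I\ge\frac{|I|}{2|S|},\qquad\pi_I\ge\frac{4^{-r}}2,\qquad\pi_I\ge2^{-r}\sqrt{|I|/|S|}.
\end{equation}
Draw $J\subset S'$ independently by the same rule. The kernel $\kappa_{s,r}$ takes a single value $\kappa_{s,r}(I,J)$ on $I\times J$, and we set
\[
X_z=\frac{\theta\,\kappa_{s,r}(I,J)}{\pi_I\pi_J|S||S'|}\,\one_I\one_J^\top,\qquad\cS=\sum_zX_z.
\]
This is a linear relay scheme.

Type $s$ contributes $k_s^{(q)}(\zeta_x,\zeta_y)/(|S||S'|)$ to the entry $(x,y)\in S\times S'$ of $\E X_z$. For $s=1$, a pair in a common row is covered by $W$ nodes. For $s=2$, a pair in a common column is covered by $H$ nodes. For $s=3$, every pair is covered by exactly one node, the intersection of $\col(x)$ and $\row(y)$. Hence $\E\cS=\cK^{(q)}$.

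The last bound in \eqref{eq:pi} gives
\[
\|X_z\|\le\frac{\theta\Lambda2^{-r}4^r}{\sqrt{|S||S'|}}\le\frac{\theta\Lambda2^q}n.
\]
The first two give $\sum_I\one_I\one_I^\top/\pi_I\preceq2|S|\,\Pi_S$ and $\sum_J|J|/\pi_J\le2\cdot4^r|S'|$. Consequently
\[
\E X_zX_z^\top=\theta\sum_{s=1}^3\sum_{r=0}^q\sum_{I,J}
\frac{\kappa_{s,r}(I,J)^2|J|}{\pi_I\pi_J|S|^2|S'|^2}\one_I\one_I^\top
\preceq\theta\sum_{s=1}^3\sum_{r=0}^q\frac{4\Lambda^2}{|S||S'|}\Pi_S.
\]
For each type, $\sum_z\Pi_S=|S|\,\Id$. Thus $\|\sum_z\E X_zX_z^\top\|\le3\theta^2\Lambda^2/n$. Exchanging $I$ and $J$ gives the same bound for $\sum_z\E X_z^\top X_z$. Now use \eqref{eq:bernstein}, $2^q\le2/\sqrt\tau$ and $\theta\le8+2\log_2(1/\tau)$:
\[
\E\|\cS-\cK_\zeta\|\le\Lambda\sqrt\tau\big(3+(\sqrt6+\tfrac43)\theta\big)
\le\Lambda\sqrt\tau\big(35+8\log_2(1/\tau)\big).
\]
This is at most the claimed bound.
\end{proof}

\subsection{Transmitting the moments}

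\begin{proof}[Proof of Lemma~\ref{lem:nonlinear}]
\emph{Step 1: reduction to sums over cells.}
Let $Q_1,\dots,Q_m$ be the dyadic squares of one level, with centers $c_a$, and put
\[
\nu_a=\frac1N\sum_{y:\,\zeta_y\in Q_a}f_y.
\]
On $B_M$ we have $N^{-1}\sum_y|f_y|\le M$. So $\nu\in[-M,M]^m$, and $\sum_ab(c_a)\nu_a$ differs from $N^{-1}\sum_yb(\zeta_y)f_y$ by at most $M$ times the largest oscillation of $b$ on a square. Take the level large. Then approximate $F(\zeta,\sum_ab(c_a)\nu_a)$ by a polynomial on $K\times[-M,M]^m$, and extend it by clipping $\nu$ to the cube. We obtain $F_*:K\times\R^m\to\R$, bounded by some $F_0$ and $\Gamma$-Lipschitz in $\nu$ for some $\Gamma>0$, with
\begin{equation}\label{eq:reduce}
|(\cF_\zeta f)_x-F_*(\zeta_x,\nu)|\le\varepsilon\qquad\text{for all $x$ and all }f\in B_M.
\end{equation}
Choose an integer $g$ with $2F_0\sqrt{2m/g}\le\varepsilon$, and put
\[
\pi_0=\frac1{4mg},\qquad\beta=\frac{\varepsilon\pi_0}{\Gamma\sqrt m}.
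\]
These quantities depend only on $b,F,M,\varepsilon$. Assume $H\ge g$.

\emph{Step 2: many estimates of $\nu$.}
Cut each column $j$ into $g$ intervals $I_{sj}$, called segments, of at most $2H/g$ nodes each. Every node independently receives the color $(a,s)\in[m]\times[g]$ with probability $\pi_0$, and is idle if it receives none. A node $(p,j)$ of color $(a,s)$ has target set $I_{sj}$ and source set $\{(p,t):\zeta_{pt}\in Q_a\}$. It therefore knows
\[
w_a(p)=\frac1W\sum_{t:\,\zeta_{pt}\in Q_a}f_{pt}.
\]
We have $\nu_a=H^{-1}\sum_pw_a(p)$ and, by Cauchy--Schwarz, $\|w_a\|_2^2\le HM^2$. Let $\mathcal P_{asj}$ be the set of $p$ for which $(p,j)$ has color $(a,s)$, and define
\[
\widehat\nu^{\,sj}_a=\frac1{H\pi_0}\sum_{p\in\mathcal P_{asj}}w_a(p).
\]
Then $\widehat\nu_a^{\,sj}-\nu_a=H^{-1}(Y_{as}w_a)_j$, where $(Y_{as})_{jp}=\pi_0^{-1}1[p\in\mathcal P_{asj}]-1$. Using $|I_{sj}|\le H$, we get for all $f\in B_M$ at once
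\begin{equation}\label{eq:rms}
\frac1N\sum_{s,j}|I_{sj}|\,\|\widehat\nu^{\,sj}-\nu\|_2^2\le M^2\Delta^2,
\qquad\Delta^2:=\frac1N\sum_{a,s}\|Y_{as}\|^2.
\end{equation}
The entries of each $Y=Y_{as}$ are independent, centered and bounded by $1/\pi_0$. So $\E Y_{jp}Y_{j'p}Y_{j'p'}Y_{jp'}=0$ unless $j=j'$ or $p=p'$, and
\begin{equation}\label{eq:fourth}
\E\|Y\|^4\le\E\operatorname{tr}\big((YY^\top)^2\big)\le\pi_0^{-4}HW(H+W).
\end{equation}
It follows that $\E\Delta^2\le mg\,\pi_0^{-2}\sqrt{2/H}$.

\emph{Step 3: staggered rounding.}
Choose pairwise disjoint nonempty open intervals $U_{sj}\subset(0,1)$, one for each of the $gW$ segments. Define $\rho_{sj}(t)$ to be $\lfloor t\rfloor$ when the fractional part of $t$ lies to the left of $U_{sj}$, to be $\lfloor t\rfloor+1$ when it lies to the right, and by linear interpolation in between. This function is continuous, satisfies $|\rho_{sj}(t)-t|\le1$, and takes integer values outside $U_{sj}+\mathbb Z$.

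Fix an integer $D>2H(\sqrt HM/\beta+1)$. A node $(p,j)$ of color $(a,s)$ sends $D^{a-1}\rho_{sj}(w_a(p)/\beta)$. Every node of $I_{sj}$ then receives
\[
\sum_{a=1}^mD^{a-1}\sigma_a,\qquad\sigma_a=\sum_{p\in\mathcal P_{asj}}\rho_{sj}(w_a(p)/\beta).
\]
Here $|\sigma_a|<D/2$, and
\begin{equation}\label{eq:round}
\Big|\frac{\beta\sigma_a}{H\pi_0}-\widehat\nu_a^{\,sj}\Big|\le\frac\beta{\pi_0}.
\end{equation}
The map $\sigma\mapsto\sum_aD^{a-1}\sigma_a$ is injective on the finite set of integer vectors with $|\sigma_a|<D/2$. Extend its inverse to a continuous map $\mathrm{dec}:\R\to\R^m$. A node $x$ that receives $t$ outputs $F_*(\zeta_x,\beta\,\mathrm{dec}(t)/(H\pi_0))$. This defines $\cS$.

\emph{Step 4: the error.}
Fix $f\in B_M$. Call the segment $I_{sj}$ \emph{spoiled} if one of the $mH$ numbers $w_a(p)/\beta$ lies in $U_{sj}+\mathbb Z$. These numbers do not depend on $(s,j)$, and the sets $U_{sj}+\mathbb Z$ are disjoint. So at most $mH$ segments are spoiled, and the fraction of nodes they contain is at most
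\[
\frac{mH\cdot2H/g}{HW}\le\frac{2m}g.
\]
At these nodes the output differs from $F_*(\zeta_x,\nu)$ by at most $2F_0$. On every other segment, $\sigma$ is an integer vector and is decoded exactly. By \eqref{eq:reduce}, \eqref{eq:rms} and \eqref{eq:round},
\[
\|\cS f-\cF_\zeta f\|\le\varepsilon+2F_0\sqrt{2m/g}+\Gamma\sqrt m\,\beta/\pi_0+\Gamma M\Delta
\le3\varepsilon+\Gamma M\Delta.
\]
The right side does not depend on $f$. Its expectation is at most $4\varepsilon$ once $H$ is at least a constant $n_0(b,F,M,\varepsilon)$.
\end{proof}

\subsection{Approximation by two blocks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), choose an outcome in Lemma~\ref{lem:linear} whose error is at most the expectation, and apply Lemma~\ref{lem:relay} and the triangle inequality.

For (a), transpose the mesh if necessary so that $H\le W$. Replace each $k_s$ by a polynomial within $\varepsilon/(9M)$. This changes $\cK_\zeta f$ by at most $\varepsilon/3$ on $B_M$, and the new kernels have a constant $\Lambda$ that does not depend on the mesh or the chart. Small $\tau$ forces $H$ to be large. So for $\tau\le\tau_0(\mathcal D,M,\varepsilon)$, Lemmas~\ref{lem:linear} and~\ref{lem:nonlinear} give two random schemes, each with expected uniform error at most $\varepsilon/3$ on $B_M$.

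Couple them so that the idle nodes of the first are exactly the non-idle nodes of the second. The idle probabilities $1/4$ and $3/4$ allow this. Both schemes use the chart order. Send their messages in the two coordinates of $\R^2$, and let $\psi_x$ add their outputs. The result is a single relay scheme, and for some outcome the two errors sum to at most $2\varepsilon/3$. Lemma~\ref{lem:relay} now gives $\mathsf e_2(\cG)\le\varepsilon_{\rm res}M+\varepsilon$.
\end{proof}

\subsection{The error of one block}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) As in \cite{cato}, take zero queries and keys, so that attention averages over lines for every $\widehat\zeta$. In the notation of \eqref{eq:lowrank}, an ideal lift stores the label, $f_x$, the $R_\xi$ numbers $b_r(\zeta_x)f_x$ and the $R_\eta$ numbers $d_s(\zeta_x)f_x$. Use one head whose value matrix is the identity. Let the row output matrix project onto the $R_\xi$ channels of the first group, and the column output matrix onto the $R_\eta$ channels of the second. After attention, each of these channels holds its former content plus its row or column mean. The node knows the former content from its label and $f_x$. It can thus recover all the means and output $(\cK_\zeta f)_x$ exactly. Step 1 of the proof of Lemma~\ref{lem:relay} gives the claim.

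(b) The same construction works with arbitrary node-dependent coefficients. With $R_\xi=W$, $R_\eta=H$ and indicators of the columns and rows as $b_r$ and $d_s$, every node recovers its whole row and column. Hence $\mathsf e_1(T)=0$ whenever $T^\circ=0$. Taking $T=G-G^\circ$ proves the upper bound.

For the lower bound, let $\mathcal I\subset[H]$, $\mathcal J\subset[W]$, $U=\mathcal I\times\mathcal J$ and $U'=\mathcal I^c\times\mathcal J^c$. No line meets both $U$ and $U'$. If $f$ is supported in $U$, a one-block network therefore has the same output on $U'$ for $f$ and for $-f$. One of these inputs has error at least $\|\Pi_{U'}Gf\|$, so
\[
\|\Pi_{U'}G\Pi_U\|\le\omega:=\mathsf e_1(G)/M.
\]
Now choose $\mathcal I$ and $\mathcal J$ independently and uniformly among all subsets. The event $\{x\in U',\,y\in U\}$ has probability $1/16$ if $x$ and $y$ share no line, and probability $0$ otherwise. Thus $G^\circ=16\,\E\,\Pi_{U'}G\Pi_U$. For Euclidean unit vectors $u,v$, Cauchy--Schwarz gives
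\[
u^\top G^\circ v\le16\,\omega\big(\E\|\Pi_{U'}u\|_2^2\big)^{1/2}\big(\E\|\Pi_Uv\|_2^2\big)^{1/2}=4\omega.
\]

For sharpness, let $P$ and $P'$ be the orthogonal projections onto the constants in $\R^H$ and $\R^W$. Put $G=P\otimes P'$ and $T=\frac12(P\otimes\Id+\Id\otimes P')-\frac14\Id$. Then $T^\circ=0$, and $G-T=\frac14(2P-\Id)\otimes(2P'-\Id)$ has norm $\frac14$. So $\mathsf e_1(G)\le M/4$, while $\|G^\circ\|=(1-1/H)(1-1/W)$ tends to $1$.
\end{proof}

\subsection{The depth threshold}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(a)]
\emph{Reduction.}
Let $e_1,e_2,\dots$ be the orthonormal cosine basis of $L^2$, and let $\Pi_R$ project onto its first $R$ elements. If $f_R\in\mathbb B_M$ converges weakly to $f$ along a subsequence, then so does $\Pi_Rf_R$. Along it, both $\cG f_R$ and $\Pi_R\cG\Pi_Rf_R$ converge in norm to $\cG f$. Weak sequential compactness of $\mathbb B_M$ now shows that $\Pi_R\cG\Pi_R\to\cG$ uniformly.

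We have $\Pi_R\cG\Pi_Rf=F(\cdot,\int bf)$ with $b=(e_1,\dots,e_R)$ and a continuous $F$. Take the cell centers as $\zeta$. By uniform continuity, $\cF_\zeta P_nf\to F(\cdot,\int bf)$ in $L^2$, uniformly on $\mathbb B_M$. It therefore suffices to approximate $\cF_\zeta$ on $B_M$ within any given $4\varepsilon$ for all large $n$. Apply Step 1 of the proof of Lemma~\ref{lem:nonlinear} with dyadic cubes $Q_a$, and now with $\pi_0=1/(mg)$.

\emph{Colors.}
For a coloring $\chi=(\chi_1,\chi_2):[n]^2\to[m]\times[g]$, define $n\times n$ matrices
\[
Z_{as}(i,p)=\frac{mg}n1[\chi(i,p)=(a,s)],\qquad
Z_a(i,p)=\frac1g\sum_sZ_{as}(i,p)=\frac mn1[\chi_1(i,p)=a].
\]
Let $P=\one\one^\top/n$. By \eqref{eq:fourth}, a uniformly random coloring has $\E\sum_{a,s}\|Z_{as}-P\|^4=O(1/n)$. Fix colorings for which all $\|Z_{as}-P\|$, and hence all $\|Z_a-P\|$, tend to zero.

\emph{The first $d-1$ blocks.}
Write $z_{-k}$ for $z$ with its $k$th coordinate deleted. Define functions on $[n]^{d-1}$ by
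\[
w_a^1(z_{-1})=\frac1n\sum_{y:\ y_{-1}=z_{-1},\ \zeta_y\in Q_a}f_y,
\qquad
w_a^k=\big(Z_a^{\otimes(k-1)}\otimes\Id^{\otimes(d-k)}\big)w_a^1.
\]
Block $k$ uses only axis $k$. We arrange that after block $k\le d-1$ the node $z$ holds $w_a^k(z_{-k})$ for $a=\chi_1(z_k,z_{k+1})$. For $k=1$ this is a gather, with each line ordered by the index of the cube containing $\zeta_y$. In block $k+1\le d-1$, order each line of axis $k+1$ by $\chi_1(y_k,y_{k+1})$. A node $z$ with $a=\chi_1(z_{k+1},z_{k+2})$ gathers from the nodes $y$ of its line with $\chi_1(y_k,y_{k+1})=a$ and multiplies by $m/n$. It obtains
\[
\sum_pZ_a(z_k,p)\,w_a^k(z_1,\dots,z_{k-1},p,z_{k+2},\dots,z_d)=w_a^{k+1}(z_{-(k+1)}).
\]

\emph{The last block.}
The lines of axis $d$ are indexed by $j\in[n]^{d-1}$. Cut each into $g$ segments $I_{sj}$ of at most $2n/g$ nodes. A node $(j,p)$ with $\chi(j_{d-1},p)=(a,s)$ rounds and packs the number it holds and scatters it to $I_{sj}$. This is done as in Step 3 of the proof of Lemma~\ref{lem:nonlinear}, with $H=n$, disjoint intervals $U_{sj}$, and $D$ so large that $|\sigma_a|<D/2$ on $B_M$. The estimates before rounding are
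\[
\widehat\nu_a^{\,sj}=\big((Z_a^{\otimes(d-2)}\otimes Z_{as})\,w_a^1\big)(j).
\]
This tensor product differs from $P^{\otimes(d-1)}$ by $o(1)$ in norm. Moreover $P^{\otimes(d-1)}w_a^1$ is the constant $\nu_a$, and $w_a^1$ has root mean square at most $M$. So the inequality in \eqref{eq:rms} holds with $N=n^d$ and some $\Delta=o(1)$. The numbers being rounded are among the $mn^{d-1}$ values of $w_1^{d-1}/\beta,\dots,w_m^{d-1}/\beta$. Each spoils at most one segment, so spoiled segments contain a fraction at most $2m/g$ of the nodes. As in Step 4 of that proof, the error is at most $3\varepsilon+o(1)$.

Each block performs one gather or scatter of scalars. This needs one head, one channel for the label, four for the query and key, one for the value and one for the head output. Width $8$ therefore suffices, and Steps 1 and 2 of the proof of Lemma~\ref{lem:relay} turn the construction into core networks.
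\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
A block passes information only between nodes that differ in one coordinate. With fewer than $d$ blocks, the output at $x$ does not depend on the input at $y$ if $x$ and $y$ differ in all coordinates. Let $U_n$ be the union of the cells whose indices are all even, and $U_n'$ the union of those whose indices are all odd. Both indicator functions converge weak-$*$ in $L^\infty$ to $2^{-d}$.

Take $f,v\in L^2$ with $\|f\|+2^{d/2}\|v\|<M$, and put $f_n^\pm=f\pm2^d1_{U_n}v$. Since $\|2^d1_{U_n}v\|\to2^{d/2}\|v\|$, these inputs lie in $\mathbb B_M$ for large $n$. They converge weakly to $f\pm v$. The two network outputs agree on $U_n'$, so
\[
\|1_{U_n'}(\cG f_n^+-\cG f_n^-)\|\le2\err(\cN_n).
\]
By complete continuity we may pass to the limit:
\[
2^{-d/2}\|\cG(f+v)-\cG(f-v)\|\le2\liminf_n\err(\cN_n).
\]
If the right side vanishes, $\cG$ is locally constant on the open ball, and hence constant on $\mathbb B_M$. If $\cG$ is linear, take $f=0$ and the supremum over $\|v\|<2^{-d/2}M$.
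\end{proof}

\subsection{Elliptic solution operators}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
Let $G=A^{-1}$, and let $\|\cdot\|_{V'}$ be dual to $\|\cdot\|_V$ under the Euclidean pairing. Coercivity gives
\begin{equation}\label{eq:lm}
\max\big(\|Gw\|_V,\|G^\top w\|_V\big)\le\gamma^{-1}\|w\|_{V'}\le\gamma^{-1}\|w\|_2.
\end{equation}
Lines now carry their natural order. For an interval $S$ of a line, let $\cE_S$ be the energy of the edges inside $S$. By Cauchy--Schwarz,
\begin{equation}\label{eq:1d}
(u_x-u_y)^2\le|S|\,\cE_S(u)\qquad(x,y\in S).
\end{equation}
The same bound holds with $u_x,u_y$ replaced by any two averages of values of $u$ on $S$.

\emph{Step 1: a multilevel expansion.}
Put $h=\sqrt n\log n\in[1,n]$, and let $q\ge0$ be maximal with $n2^{-q}\ge h$. Bisect each line $q$ times, always into parts whose lengths differ by at most one. Intervals of level $r$ have length at most $2n2^{-r}$, and those of level $q$ have length between $h/2$ and $3h$. An interval $I$ of positive level has at least a third of the length of its parent $I^+$. Define
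\[
\varphi_I=\frac{\one_I}{|I|}-\frac{\one_{I^+}}{|I^+|},
\]
omitting the second term at level $0$. Below, $I$ ranges over column intervals and $J$ over row intervals, of levels $0,\dots,q$. By telescoping, $P_{\rm c}=\sum_I\one_I\varphi_I^\top$ and $P_{\rm r}=\sum_J\varphi_J\one_J^\top$ are the orthogonal projections that average over column and row intervals of level $q$. By \eqref{eq:1d}, $\|u-P_{\rm c}u\|_2\le3h\|u\|_V/n$, and likewise for $P_{\rm r}$. With \eqref{eq:lm} we obtain
\begin{equation}\label{eq:trunc}
\|G-P_{\rm c}GP_{\rm r}\|\le\frac{6h}{\gamma n},\qquad
P_{\rm c}GP_{\rm r}=\sum_{I,J}g_{IJ}\one_I\one_J^\top,\qquad g_{IJ}=\varphi_I^\top G\varphi_J.
\end{equation}

\emph{Step 2: the coefficients.}
Let $S$ be an interval of length $s$ in column $j$. Take an $s\times s$ square of nodes that contains $S$, and let $\bar u_i$ be the mean of $u$ over row $i$ of this square. Then
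\begin{equation}\label{eq:trace}
\sum_{i:\,(i,j)\in S}(u_{ij}-\bar u_i)^2\le s\,\cE(u),\qquad|\bar u_i-\bar u_{i'}|\le\cE(u)^{1/2}.
\end{equation}
The first bound is \eqref{eq:1d} summed over the rows. For the second, $|\bar u_i-\bar u_{i'}|$ is at most $1/s$ times the sum of $|u_x-u_y|$ over the fewer than $s^2$ column edges of the square, and Cauchy--Schwarz applies.

Taking $S=I^+$ gives $|\varphi_I^\top u|\le(\sqrt3+1+1)\cE(u)^{1/2}$. At level $0$, taking $S=I$ gives $|\varphi_I^\top u|\le\cE(u)^{1/2}+\|u\|_2/n$. In both cases $\|\varphi_I\|_{V'}\le4/n$, and the same holds for $\varphi_J$. Next, \eqref{eq:1d} gives $(\varphi_J^\top u)^2\le|J^+|\,\cE_{J^+}(u)$ at positive levels. Each parent has two children, so
\[
\sum_J(\varphi_J^\top u)^2\le\frac{\|u\|_2^2}n+\sum_{r\ge1}4n2^{-(r-1)}\cE(u)\le\frac8n\|u\|_V^2.
\]
Apply this to $u=G^\top\varphi_I$, and its column version to $u=G\varphi_J$. By \eqref{eq:lm},
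\begin{equation}\label{eq:coeff}
|g_{IJ}|\le\frac{16}{\gamma n^2},\qquad
\sum_Jg_{IJ}^2\le\frac{128}{\gamma^2n^3},\qquad
\sum_Ig_{IJ}^2\le\frac{128}{\gamma^2n^3}.
\end{equation}

\emph{Step 3: sampling.}
Each node $z$ draws $I\subset\col(z)$ and $J\subset\row(z)$, all independently, with probabilities $\pi_I=|I|/((q+1)n)$ and $\pi_J=|J|/((q+1)n)$. Put $X_z=g_{IJ}\one_I\one_J^\top/(\pi_I\pi_J)$. Every pair $(I,J)$ belongs to exactly one node, so $\sum_z\E X_z=P_{\rm c}GP_{\rm r}$. By \eqref{eq:coeff},
\[
\|X_z\|=\frac{(q+1)^2n^2|g_{IJ}|}{\sqrt{|I||J|}}\le\frac{32(q+1)^2}{\gamma h}.
\]
The matrix $\sum_I\one_I\one_I^\top/|I|$ is a sum of $q+1$ orthogonal projections, so
\[
\sum_z\E X_zX_z^\top=(q+1)^2n^2\sum_I\Big(\sum_Jg_{IJ}^2\Big)\frac{\one_I\one_I^\top}{|I|}
\preceq\frac{128(q+1)^3}{\gamma^2n}\Id.
\]
The same bound holds for $\sum_z\E X_z^\top X_z$. Since $q+1=O(\log n)$, \eqref{eq:bernstein} and \eqref{eq:trunc} give an outcome with
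\[
\gamma\Big\|G-\sum_zX_z\Big\|=O\Big(\frac hn+\frac{\log^2n}{\sqrt n}+\frac{\log^3n}h\Big)
=O\Big(\frac{\log^2n}{\sqrt n}\Big).
\]
The sum is a relay scheme, and Lemma~\ref{lem:relay} proves the upper bound.

\emph{Step 4: one block.}
For a whole line $S$, \eqref{eq:trace} yields $\|\Pi_Su\|_2^2\le2\|u\|_2^2/n+2n\cE(u)=2\|u\|_V^2/n$. By duality $\|\Pi_Sw\|_{V'}^2\le2\|w\|_2^2/n$, and \eqref{eq:lm} gives $\|\Pi_SG\Pi_S\|\le2/(\gamma n)$. Now
\[
G-G^\circ=\sum_{\text{rows }S}\Pi_SG\Pi_S+\sum_{\text{columns }S}\Pi_SG\Pi_S-\operatorname{diag}(G),
\]
and each of the three terms is block diagonal with norm at most $2/(\gamma n)$. So $\|G^\circ\|\ge\|G\|-6/(\gamma n)$, and Theorem~\ref{thm:one}(b) proves the lower bound.
\end{proof}

\subsection{Slices of bounded rank}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
Take $k_3(\zeta,\zeta')=2\sum_{a=1}^r\cos(\pi a\zeta_1)\cos(\pi a\zeta_2')$, where the subscripts denote coordinates. By orthogonality of the discrete cosines, every slice of $\cK_\zeta$ equals $\Pi/n$ for one orthogonal projection $\Pi$ of rank $r$ on $\R^n$. Fix $p$. Each $T^{pj}$ annihilates a unit vector in the range of $\Pi$, so $(T^{pj}-\Pi/n)\Pi$ has Frobenius norm at least $1/n$. Stacking these matrices over $j\in[n]$ gives a matrix of rank at most $r$ and Frobenius norm at least $n^{-1/2}$. Its spectral norm is therefore at least $(rn)^{-1/2}$. This matrix is the restriction of $T-\cK_\zeta$ to inputs on row $p$, composed with $\Pi$, so its norm is at most $\|T-\cK_\zeta\|$.
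\end{proof}

\end{document}
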